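# Distribution Learning of Whole-Path Statistics of a Random Spatial Field with a Location-Unaware Mobile Sensor

Claude

*Autonomous unpublished manuscript*

## Abstract

A mobile sensor samples a random Lipschitz field along a path, at unrecorded locations forming a renewal process of rate $n$. Earlier work learns the distribution of the field at one point, with error $\mathcal O(N^{-1/2}+n^{-1/2})$ after $N$ trials. We learn the distribution of any statistic of the *whole* field that has a bounded density and is Lipschitz in $L^2(\nu)$, where $\nu$ is a probability measure on the path. The field is assumed to be fixed during a trial and independent of the sampling, and the normalized gaps between samples to have a bounded third moment. The error is
$$\mathcal O\Big(N^{-1/2}+\Gamma_n(\nu)\big/\sqrt{n\log n}\Big).$$
Here $\Gamma_n(\nu)$ is an explicit spectral sum, of order $1$ for one location and $\log\log n$ for the entire path. We prove a matching lower bound for the worst such statistic when $n$ is large, $N$ is at most polynomial in $n$, and $\nu$ is not concentrated at the ends of the path. At a fixed sampling rate, the error can be driven to zero for all these statistics as $N\to\infty$ if and only if the gaps can be arbitrarily short.

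## 1 Introduction

Many quantities in environment monitoring involve several places at once. Examples are the root-mean-square sound-level on a street, its peak, and whether limits are met at $k$ sites simultaneously. Their distributions are not determined by the distributions of the field $X(s)$ at individual points $s$.

Pai and Kumar [2019] showed that a sensor which never records its position can learn the one-point distributions. We ask: *how accurately can such a sensor learn the joint behavior of the field, and what does it cost to monitor more of the path?*

The sensor takes about $n$ samples in each of $N$ independent trials. The target is the cumulative distribution function (CDF) of a statistic $\Phi(X)$ with bounded density, and the error is the largest pointwise difference of CDFs. Under the model of Section 2, we prove the following.

1. If $\Phi$ is Lipschitz in $L^2(\nu)$, an algorithm that knows neither $n$ nor the gap law has expected error $\mathcal O(N^{-1/2}+\Gamma_n(\nu)/\sqrt{n\log n})$. If $\Phi$ is only Lipschitz in the supremum norm, the bound holds with $(\log\log n)^{3/2}$ in place of $\Gamma_n(\nu)$ (Theorem 1).

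2. The $L^2(\nu)$ bound is optimal up to constants for the worst $\Phi$, provided that $n$ is large, $N\le n^A$ for a fixed $A$, and $\int s(1-s)\,d\nu$ is bounded below (Theorem 2). For $k$ equally spaced locations, the minimax error in this range is of order
$$\frac1{\sqrt N}+\frac{1+\log\min(k,\log n)}{\sqrt{n\log n}}.$$

3. For a fixed gap law, the distributions of all these statistics can be learned exactly as $N\to\infty$ if and only if $0$ lies in the support of the gap law (Theorem 3).

*State of the art:* The renewal model is due to Kumar [2017]. For $\Phi(X)=X(s)$ and bounded gaps, the bound of Pai and Kumar [2019] optimizes to $\mathcal O(n^{-1/3})$ as $N\to\infty$. Pai [2023], the closest earlier work, improved it to $\mathcal O(n^{-1/2}+N^{-1/2})$. Theorem 1 is of smaller order whenever $n\to\infty$ and $N/n\to\infty$, even for whole-path statistics, and it allows unbounded gaps. Those two papers let the field vary during a trial. We keep it fixed, since a whole-path statistic refers to one snapshot.

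Random shifts and warps are treated as convolutions by Bigot and Gadat [2010] and Bayram [2021]. Deconvolution with a nonnegative bandlimited kernel is taken from Caillerie et al. [2011] and Dedecker and Michel [2013], who work in a fixed dimension. A similar square-root-logarithmic gain occurs for binomial mixtures in Vinayak et al. [2019]. Our lower bound uses a secret-sharing scheme of Komargodski et al. [2016], and random linear codes as in Chen et al. [2007]. A link between secret sharing and approximation lower bounds appears in Bogdanov et al. [2016].

## 2 Sensing model and statistics of the field

The path is $[0,1]$. In each trial the field is a random function $X$ with $|X(s)-X(s')|\le\alpha|s-s'|$. Functions on $[0,1]$ are extended to $\mathbb R$ by their endpoint values.

The gaps $\theta_1,\theta_2,\ldots$ are positive, i.i.d., and independent of $X$. Put $S_j=\theta_1+\dots+\theta_j$ and $M=\max\{j\ge 0:S_j\le1\}$. A trial yields only the *record* $(X(S_1),\ldots,X(S_M))$, and the $N$ trials are i.i.d. Except in Section 5, we assume that
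$$\mathbb E\theta=\frac1n,\qquad \mathbb E\theta^3\le\frac{\lambda^2}{n^3},\tag{1}$$
for an integer $n\ge16$ and some $\lambda>1$. The earlier assumption $\theta\le\lambda/n$ implies the second condition. Write $\sigma^2=\operatorname{Var}(n\theta)$ and $\varepsilon=\sigma/\sqrt n$.

For a probability measure $\nu$ on $[0,1]$, let $\|f\|_\nu^2=\int f^2d\nu$. A map $\Phi:C[0,1]\to\mathbb R$ is called

- a *$\nu$-statistic* if $|\Phi(f)-\Phi(g)|\le\|f-g\|_\nu$ for all $f,g$;
- a *uniform statistic* if $|\Phi(f)-\Phi(g)|\le\|f-g\|_\infty$ for all $f,g$.

Every $\nu$-statistic is a uniform statistic. The value $f(s)$ is a $\delta_s$-statistic. The joint CDF of $X(s_1),\ldots,X(s_k)$ at $(x_1,\ldots,x_k)$ is the CDF at $0$ of the uniform statistic $\max_i(f(s_i)-x_i)$.

Throughout, $\Phi(X)$ has a density bounded by $\rho$, and $F$ is its CDF. If $|V-\Phi(X)|\le\Xi$ with $\Xi$ independent of $X$, then conditioning on $\Xi$ gives
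$$\sup_x|\mathbb P(V\le x)-F(x)|\le\rho\,\mathbb E\Xi.\tag{2}$$
We also use the DKW inequality [Massart, 1990]: the empirical CDF of $m$ i.i.d. variables has uniform error above $t$ with probability at most $2e^{-2mt^2}$.

Let $H$ be the Hilbert space of absolutely continuous $h$ with $h(0)=h(1)=0$ and $\|h\|_H^2=\int h'^2<\infty$. Its reproducing kernel is $\min(s,t)-st$, the covariance of the Brownian bridge. The quadratic form $\|h\|_\nu^2$ on $H$ therefore has trace $\int s(1-s)\,d\nu$. Let $a_1^2\ge a_2^2\ge\cdots$ be its nonzero eigenvalues, followed by zeros if there are finitely many. Choose corresponding eigenvectors $e_m$ orthonormal in $H$. They are orthogonal in $L^2(\nu)$, and $\|e_m\|_\nu=a_m$. Define
$$\Gamma_n(\nu)=1+\sum_{m\le\log n}a_m.$$

For every $K\ge0$,
$$\sum_{m>K}a_m^2\le\frac1{4(K+1)}.\tag{3}$$
Indeed, by Ky Fan's principle the left side is at most the trace of the form on any closed subspace of codimension $K$. Take the functions vanishing at all points $j/(K+1)$, whose reproducing kernel has diagonal at most $1/(4(K+1))$.

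Taking $K=\lfloor m/2\rfloor$ gives $a_m\le1/m$, so $\Gamma_n(\nu)\le2+\log\log n$ for every $\nu$. Three examples follow. The last two are diagonalized by sines.

| $\nu$ | Nonzero $a_m$ | Order of $\Gamma_n(\nu)$ |
|---|---|---|
| $\delta_s$ | $\sqrt{s(1-s)}$ | $1$ |
| Uniform on $\{\frac j{k+1}:1\le j\le k\}$ | $\big(2\sqrt{k(k+1)}\sin\frac{\pi m}{2k+2}\big)^{-1}$, $m\le k$ | $1+\log\min(k,\log n)$ |
| Lebesgue | $1/(\pi m)$ | $\log\log n$ |

## 3 Distribution-learning algorithm for whole-path statistics

Let $Y$ be the piecewise linear function with $Y(j/M)=X(S_j)$ for $1\le j\le M$ and $Y(0)=X(S_1)$. If $M=0$, the algorithm uses $Y\equiv0$. The analysis uses $Y\equiv X(0)$ instead, and we account for the difference below. The following lemma, proved in Appendix A, shows that $Y$ is nearly the field seen through a small Brownian warp.

**Lemma 1.** *Under (1), the gaps can be coupled with a Brownian motion $W$ and a variable $D\ge0$, jointly independent of $X$, with the following properties. For $B(u)=W(u)-uW(1)$ on $[0,1]$ and $T=\min(M/n,2)$,*
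$$\sup_u|Y(u)-X(u+\varepsilon B(u))|\le\alpha D,\qquad|T-1+\varepsilon W(1)|\le D,\qquad\|D\|_{L^3}\le C_\lambda n^{-2/3}.$$

The algorithm warps each record once more and gives it a signed weight. On average, this cancels most of the leading modes of $B$.

Let $\varphi$ be the standard normal density, and let $\kappa$ be the probability density proportional to $(\sin(y/6)/y)^6$. It is even and has finite variance. Its Fourier transform is $C^4$ and vanishes outside $[-1,1]$. For $R\ge1$, define $w_R$ by $\widehat w_R(t)=\widehat\kappa(t/R)e^{t^2/2}$. Then, for an absolute constant $C_0\ge1$,
$$\int w_R=1,\qquad(w_R*\varphi)(y)=R\kappa(Ry),\qquad\int(1+y^2)|w_R(y)|\,dy\le e^{C_0R^2}.\tag{4}$$
The last bound holds because Fourier inversion of $\widehat w_R$ and its fourth derivative gives $(1+y^4)|w_R(y)|\le CR^5e^{R^2/2}$.

The estimate $\hat F$ is computed as follows.

1. Put $n_0=\max(M_1,4)$, where $M_1$ is the sample count of the first trial. If $N<n_0$, output the empirical CDF of the $N$ values $\Phi(Y_i)$ and stop.

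2. Put $N'=\lfloor(N-1)/3\rfloor$ and group the next $2N'$ trials in pairs. Let $\hat\varepsilon$ be the average of $\sqrt\pi\,|M-M'|/(M+M')$ over the pairs, where $M,M'$ are the counts in a pair and $0/0=0$.

3. Put $K=\lfloor\log n_0/(24C_0)\rfloor$ and $\eta=(n_0\log n_0)^{-1/2}$. For $z\in\mathbb R^K$, define
$$R_m^2=1+\frac{Ka_m}{1+a_1+\dots+a_K},\qquad w(z)=\prod_{m\le K}w_{R_m}(z_m),\qquad h_z=\sum_{m\le K}z_me_m,$$
and let $Y^z(u)=Y(u+\hat\varepsilon h_z(u))$.

4. For each of $N'$ further trials, independently draw $Z_i$ with density $|w|/\|w\|_1$ and $U_i$ uniform on $[0,\eta]$. Put $\omega_i=\|w\|_1\operatorname{sgn}w(Z_i)$. Output, after clipping to $[0,1]$,
$$\frac1{N'}\sum_i\Big[(1-\omega_i)\,1\{\Phi(Y_i)+U_i\le x\}+\omega_i\,1\{\Phi(Y_i^{Z_i})+U_i\le x\}\Big].\tag{5}$$

Since $\sum R_m^2\le2K$, (4) gives
$$\int(1+|z|^2)|w(z)|\,dz\le n_0^{1/12}.\tag{6}$$

**Theorem 1.** *Assume the model of Section 2, including (1) and the density bound $\rho$. There is $C=C(\alpha,\rho,\lambda)$ such that for all $N\ge1$, all $\nu$ and every $\nu$-statistic,*
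$$\mathbb E\|\hat F-F\|_\infty\le C\left(\frac1{\sqrt N}+\frac{\Gamma_n(\nu)}{\sqrt{n\log n}}\right).\tag{7}$$
*For every uniform statistic, the algorithm run with Lebesgue measure satisfies*
$$\mathbb E\|\hat F-F\|_\infty\le C\left(\frac1{\sqrt N}+\frac{(\log\log n)^{3/2}}{\sqrt{n\log n}}\right).\tag{8}$$

*Proof.* The error is at most $1$, so we may assume that $n$ is large. Lemma 1 gives $\|T-1\|_{L^3}\le Cn^{-1/2}$. Hence $n_0\in[n/2,2n]$ except with probability $Cn^{-3/2}$.

On this event the algorithm stops in its first step only if $N<2n$. By Lemma 1, (2) and DKW, the empirical CDF used there has expected error at most $C(N^{-1/2}+n^{-1/2})\le CN^{-1/2}$.

It remains to condition on a value $n_0\in[n/2,2n]$ with $N\ge n_0$. Then $N'\asymp N\ge n/2$, $K\asymp\log n$ and $K\le\log n$. Since $\mathbb P(M=0)\le\lambda^2n^{-3}$, the convention for empty records changes the expected error by at most $Cn^{1/12-3}$. Clipping cannot increase the error, so we analyze (5).

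*Step 1: the scale.* For a pair of trials, put $\chi=|T-1|+|T'-1|$. Considering $\chi<1$ and $\chi\ge1$ separately gives
$$\left|\frac{|M-M'|}{M+M'}-\frac{|T-T'|}2\right|\le\chi^{3/2}.$$
The right side has $L^2$ norm at most $Cn^{-3/4}$. By Lemma 1, $|T-T'|/2$ is within $Cn^{-2/3}$ in $L^2$ of $\varepsilon|W(1)-W'(1)|/2$, which has mean $\varepsilon/\sqrt\pi$. Averaging over the pairs,
$$\|\hat\varepsilon-\varepsilon\|_{L^2}\le Cn^{-2/3}+C\varepsilon/\sqrt{N'}\le Cn^{-2/3}.$$

*Step 2: composing the warps.* Consider a trial used in (5). Let $Q$ be one plus the $\frac13$-Hölder seminorm of $W$ on $[0,2]$. All moments of $Q$ are finite. Both $\|B\|_\infty$ and the $\frac13$-Hölder seminorm of $B$ are at most $2Q$. Define
$$X^z(u)=X\big(u+\varepsilon h_z(u)+\varepsilon B(u)\big),\qquad\Delta=D+|\hat\varepsilon-\varepsilon|+2\varepsilon Q\hat\varepsilon^{1/3},\qquad\Theta=\Delta+2\varepsilon Q.$$
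The pair $(\Delta,\Theta)$ is independent of $X$, with $\|\Delta\|_{L^2}\le Cn^{-2/3}$ and $\|\Theta\|_{L^2}\le Cn^{-1/2}$. Apply Lemma 1 at the point $u+\hat\varepsilon h_z(u)$ and use $\|h_z\|_\infty\le|z|$. This gives
$$\|Y^z-X^z\|_\infty\le\alpha(1+|z|)\Delta,\qquad\max\big(\|Y^z-X\|_\infty,\|X^z-X\|_\infty\big)\le\alpha(1+|z|)\Theta.\tag{9}$$

Let $g$ be the CDF of $U_i$. Since $\mathbb E\omega_i=1$, the mean of (5) given $\hat\varepsilon$ is
$$\bar F(x)=\int w(z)\,\mathbb E\big[g(x-\Phi(Y^z))\mid\hat\varepsilon\big]\,dz.$$
Let $F^*$ be the same expression with $X^z$ in place of $Y^z$. The function $g$ is $\eta^{-1}$-Lipschitz and is constant on each side of $[0,\eta]$. So (9) gives
$$|g(x-\Phi(Y^z))-g(x-\Phi(X^z))|\le\frac{\alpha(1+|z|)\Delta}\eta\,1\big\{|\Phi(X)-x|\le\eta+\alpha(1+|z|)\Theta\big\}.$$
The expectation of the right side over $X$ is at most $C(1+|z|^2)\Delta(1+\Theta/\eta)$, uniformly in $x$. By (6) and Cauchy–Schwarz,
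$$\mathbb E\|\bar F-F^*\|_\infty\le Cn^{-7/12}\sqrt{\log n}.\tag{10}$$

*Step 3: cancellation.* Write $B=\sum_{m\le K}G_me_m+B^\perp$ with $G_m=\int_0^1e_m'\,dW$. The $G_m$ are i.i.d. standard normal and independent of $B^\perp$. The function $X^z$ depends on $z$ and $G$ only through $z+G$. By (4), $F^*$ is therefore the CDF of $\Phi(X(\cdot+\varepsilon\zeta(\cdot)))+U$, where
$$\zeta=\sum_{m\le K}V_me_m+B^\perp.$$
Here $V_m$ has density $R_m\kappa(R_my)$, $U$ is uniform on $[0,\eta]$, and $X,U,B^\perp,V_1,\ldots,V_K$ are independent. By (3) and the choice of $R_m$,
$$\mathbb E\|\zeta\|_\nu^2\le C\sum_{m\le K}\frac{a_m^2}{R_m^2}+\sum_{m>K}a_m^2\le\frac{C\,\Gamma_n(\nu)^2}K.$$
For a $\nu$-statistic, (2) now yields
$$\|F^*-F\|_\infty\le\rho\big(\eta+\alpha\varepsilon\,\mathbb E\|\zeta\|_\nu\big)\le\frac{C\,\Gamma_n(\nu)}{\sqrt{n\log n}}.\tag{11}$$

For a uniform statistic we need $\mathbb E\|\zeta\|_\infty$ instead, with $e_m(s)=\sqrt2\sin(\pi ms)/(\pi m)$. For independent symmetric coefficients $b_m$, the Salem–Zygmund argument gives
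$$\mathbb E\Big\|\sum_{m\le d}b_m\sin(\pi m\,\cdot)\Big\|_\infty\le C\Big(\log(2d)\sum_m\mathbb Eb_m^2\Big)^{1/2}.$$
Indeed, Bernstein's inequality reduces the supremum to $\mathcal O(d)$ grid points, and the sum at each point is sub-Gaussian given the $|b_m|$. Apply this to the first $K$ modes of $\zeta$ and to each block $2^jK<m\le2^{j+1}K$ of the sine series of $B^\perp$. Summing gives $\mathbb E\|\zeta\|_\infty\le C\Gamma_n(\nu)\sqrt{\log(2K)/K}$. Thus (11) holds with $(\log\log n)^{3/2}$ in its final numerator.

*Step 4: fluctuations.* Put $\phi_i=\Phi(Y_i)+U_i$ and $\phi_i'=\Phi(Y_i^{Z_i})+U_i$. The summand in (5) is $1\{\phi_i\le x\}+\omega_id_i(x)$, where $d_i(x)=1\{\phi_i'\le x\}-1\{\phi_i\le x\}$. By DKW, the first terms contribute at most $CN^{-1/2}$ to the expected uniform deviation from $\bar F$.

By (9), $d_i(x)\ne0$ requires $|\Phi(X_i)+U_i-x|\le\alpha(1+|Z_i|)\Theta_i$. By (6), this has conditional probability at most $Cn^{1/12}\,\mathbb E[\Theta\mid\hat\varepsilon]$. Moreover,
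$$|d_i(x)|=1\{\min(\phi_i,\phi_i')\le x\}-1\{\max(\phi_i,\phi_i')\le x\}.$$
Two applications of DKW, given $\hat\varepsilon$, show that $\hat p=\sup_x\frac1{N'}\sum_i|d_i(x)|$ satisfies $\mathbb E\hat p\le Cn^{-5/12}$.

As $x$ varies, the vector $(\omega_id_i(x))_i$ takes at most $2N'+1$ values, each of length at most $\|w\|_1\sqrt{N'\hat p}$. Symmetrization and the maximal inequality for finitely many Rademacher sums bound the contribution of the second terms by
$$C\|w\|_1\sqrt{\frac{\log(4N'+2)}{N'}\,\mathbb E\hat p}\le Cn^{-5/8}\sqrt{\log n}.\tag{12}$$
Both (10) and (12) are $o((n\log n)^{-1/2})$. Adding the bounds proves (7) and (8). $\square$

## 4 Limits of distribution-learning using location-unaware samples

The factor $\Gamma_n(\nu)$ is necessary for every $\nu$ not concentrated at the ends of the path, even when the gaps are bounded and their law is known.

**Theorem 2.** *Fix $A,v,\alpha,\rho>0$. Let $n\theta$ have any fixed law on $(0,\lambda]$ with mean $1$ and a bounded density. There are $c>0$ and $n_1$, depending only on these data, with the following property. Let $n\ge n_1$, $N\le n^A$ and $\int s(1-s)\,d\nu\ge v$. Then there are a $\nu$-statistic $\Phi$ and two field laws as in Section 2, with $|X|\le2\alpha+2/\rho$, such that every estimator $\hat F$ satisfies*
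$$\mathbb E\|\hat F-F\|_\infty\ge c\left(\frac1{\sqrt N}+\frac{\Gamma_n(\nu)}{\sqrt{n\log n}}\right)$$
*under at least one of the two laws.*

The proof uses two lemmas, proved in Appendices B and C. In both, $G$ is an independent standard normal vector and TV is total variation distance. The first lemma hides one bit in many Gaussian coordinates at once.

**Lemma 2.** *Let $b_1\ge\dots\ge b_d\ge0$ have sum $b_*>0$, and let $\Lambda\ge256d$. There are finitely supported laws $\pi_0,\pi_1$ on $\{z\in\mathbb R^d:|z|^2\le2\Lambda\}$ such that:*

*(a) the laws of $z+G$ under $\pi_0$ and $\pi_1$ are within $2^{-\Lambda/256}$ in TV;*

*(b) $\sum_mb_m^2(z_m-z_m')^2\ge b_*^2/(512\Lambda)$ for all $z\in\operatorname{supp}\pi_0$ and $z'\in\operatorname{supp}\pi_1$.*

The second lemma gives fields whose entire record reveals essentially no more than a Gaussian observation.

**Lemma 3.** *In the setting of Theorem 2, let $n$ exceed a threshold independent of $\nu$. There are a number $\varepsilon_0\asymp n^{-1/2}$, a probability measure $\nu'\le2\nu$, a linear map $h\mapsto\bar h$ from $H$ to step functions, and $\alpha$-Lipschitz functions $f_h:[0,1]\to[0,\alpha]$ indexed by $\|h\|_H\le\log n$, such that:*

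*(a) $\|\bar h-h\|_\infty\le n^{-1/8}\|h\|_H$, the function $\bar h$ has the same distribution under $\nu$ and $\nu'$, and $f_h=f_0-\alpha\varepsilon_0\bar h$ holds $\nu'$-almost everywhere;*

*(b) for any orthonormal $g_1,\ldots,g_d\in H$, there is a Markov kernel which, for every $|z|\le\log n$, maps $z+G$ to within $n^{-A-1}$ in TV of the record of $f_h$, where $h=\sum z_mg_m$.*

*Proof of Theorem 2.* We use Le Cam's two-point bound. If two field laws have target CDFs at distance $t$, and their $N$-trial data are within $1/2$ in TV, then every estimator has expected error at least $t/4$ under one of them. It suffices to obtain the two terms of the bound separately and keep the larger. Write $\Gamma=\Gamma_n(\nu)$.

*The first term.* Take $\Phi(f)=\int f\,d\nu$ and the constant field $X\equiv V$. Let $V$ have density $\frac\rho2(1\pm t\operatorname{sgn}y)$ on $[-1/\rho,1/\rho]$, with $t=1/(4\sqrt N)$. The CDFs differ by $t$ at $0$. The Kullback–Leibler divergence of $N$ trials is at most $3Nt^2=3/16$, so Pinsker's inequality gives the TV bound.

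*The second term when $\Gamma\ge4$.* Put $d=\lfloor\log n\rfloor-1$. In the span of $e_1,\ldots,e_{d+1}$, choose a $d$-dimensional subspace on which $\int\bar h\,d\nu=0$. It has a basis $g_1,\ldots,g_d$ that is orthonormal in $H$ and orthogonal in $L^2(\nu)$, with nonincreasing norms $b_m=\|g_m\|_\nu$. Cauchy interlacing gives $b_m\ge a_{m+1}$, so $b_*\ge\Gamma-2\ge\Gamma/2$.

Apply Lemma 2 with $\Lambda=512(A+1)\log n$. For large $n$, both supports lie in $\{|z|\le\log n\}$. Write $f_z$ for $f_h$ with $h=\sum z_mg_m$. All these functions have the same $\nu'$-mean as $f_0$. Let $\operatorname{sd}$ denote standard deviation under $\nu'$. For $z\in\operatorname{supp}\pi_0$ and $z'\in\operatorname{supp}\pi_1$, Lemmas 2(b) and 3(a) give
$$\operatorname{sd}(f_z-f_{z'})\ge\alpha\varepsilon_0\left(\frac\Gamma{2\sqrt{512\Lambda}}-2n^{-1/8}\log n\right)\ge r:=\frac{c'\,\Gamma}{\sqrt{n\log n}}$$
for a constant $c'>0$. Define
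$$\Phi(f)=\frac12\int f\,d\nu'+\frac12\min\Big\{r,\ \min_{z\in\operatorname{supp}\pi_0}\operatorname{sd}(f-f_z)\Big\}.$$
This is a $\nu$-statistic, because $\frac12\big(|\int f\,d\nu'|+\operatorname{sd}f\big)\le\|f\|_{\nu'}/\sqrt2\le\|f\|_\nu$.

Under hypothesis $i\in\{0,1\}$, let $X=U+f_z$, where $z\sim\pi_i$ and $U$ is independent and uniform on $[0,2/\rho]$. Then
$$\Phi(X)=\tfrac12\Big(U+\int f_0\,d\nu'+ir\Big).$$
Its density is bounded by $\rho$, and the two CDFs are at distance $\rho r/2$ for large $n$. By Lemmas 2(a) and 3(b), single records are within $3n^{-A-1}$ in TV. Thus $N$ trials are within $3/n$.

*The second term when $\Gamma<4$.* The function $e(s)=\sqrt3\,s(1-s)$ is a unit vector in $H$. By the assumption on $\nu$, the number $\beta=\alpha\varepsilon_0\int\bar e\,d\nu$ is of order $n^{-1/2}$. Put $\gamma=\sqrt{6(A+1)\log n}$, and let $V$ have one of the two densities
$$\frac\rho4\Big(1\pm\sin(\gamma y/\beta)\,e^{-y^2/(2\beta^2)}\Big),\qquad|y|\le2/\rho.$$
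Let $z$ be an independent standard normal variable conditioned on $|z|\le\log n$. Take $X=V+\beta z+f_{ze}$ and $\Phi(f)=\frac12\int f\,d\nu'$.

Then $\Phi(X)$ equals $V/2$ plus a constant, so its density is at most $\rho$. The two probabilities of $\{0\le V\le\pi\beta/\gamma\}$ differ by order $\beta/\gamma\asymp(n\log n)^{-1/2}$. This is the required separation.

By Lemma 3(b), the record can be simulated from $(V+\beta z,\,z+G)$ with TV error $n^{-A-1}$. Removing the conditioning on $z$ costs $o(n^{-A-1})$. The pair is then an invertible linear function of
$$\big(V+\beta(z-G)/2,\ z+G\big).$$
These two components are independent, and only the first depends on the hypothesis. The convolution of $e^{\mathrm i\gamma y-y^2/2}$ with the $N(0,\frac12)$ density has modulus $\sqrt{2/3}\,e^{-y^2/3-\gamma^2/6}$. The cutoff at $|y|=2/\rho$ contributes $e^{-\Omega(n)}$. Hence single records are within $Cn^{-A-1}$ in TV, and $N$ trials are within $C/n$. $\square$

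For $\nu=\delta_s$, the statistics in this proof are multiples of $f(s)$. The lower bound therefore also applies to the original one-point problem at interior points.

## 5 Exact distribution-learning at a fixed sampling rate

Some restriction on $N$ is needed in Theorem 2. For many gap laws no error remains as $N\to\infty$, although the bounds of Pai and Kumar [2019] and Pai [2023] stay positive. One such law is the Rayleigh law used in the simulations of the former paper.

For a trial with $M\ge m$, let $Y^{(m)}$ be the interpolant of Section 3 built from its first $m$ readings. Let $N_m$ be the number of such trials, and let $\tilde F_m$ be the empirical CDF of their values $\Phi(Y^{(m)})$. Let $\hat m$ be the largest $m\le N$ with $N_m\ge\sqrt N$. If there is none, the output is arbitrary.

**Theorem 3.** *Fix any gap law on $(0,\infty)$, with no moment assumption. If $\mathbb P(\theta\le\delta)>0$ for all $\delta>0$, then for every field and uniform statistic as in Section 2,*
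$$\|\tilde F_{\hat m}-F\|_\infty\to0\quad\text{almost surely as }N\to\infty.$$
*Otherwise, the law of the record does not determine even the law of $X(0)$.*

*Proof.* If $\theta>\delta$ almost surely, the fields $U$ and $U+\alpha(\delta-s)_+$ have identical records, where $U$ is uniform on $[0,1/\rho]$. This proves the second claim.

For the first claim, note that $\mathbb P(S_m\le1)>0$ for every $m$. Let $\mathbb P_m$ denote conditioning on this event. Fix $\delta\in(0,1)$, and choose $y>0$ with $q=\mathbb P(y<\theta\le\delta/2)>0$. When $S_m\le1$, at most $1/y$ of the first $m$ gaps exceed $y$. Exchangeability therefore gives
$$q^2\,\mathbb P(S_{m-2}\le1-\delta)\le\mathbb P(\theta_1>y,\ \theta_2>y,\ S_m\le1)\le\frac{\mathbb P(S_m\le1)}{y^2m(m-1)}.$$
Both $\mathbb P(S_m\le1-\delta)$ and $\mathbb P(\theta_j>\delta,S_m\le1)$, for $j\le m$, are at most $\mathbb P(S_{m-2}\le1-\delta)$. A union bound shows that $S_m\to1$ and $\max_{j\le m}\theta_j\to0$ in $\mathbb P_m$-probability.

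The first $m$ gaps remain exchangeable under $\mathbb P_m$. The variance formula for sampling without replacement gives
$$\mathbb E_m\Big(S_j-\frac jmS_m\Big)^2\le\mathbb E_m\sum_{i\le m}\theta_i^2\le\mathbb E_m\max_{i\le m}\theta_i\to0,$$
uniformly in $j\le m$. Apply this on a fixed finite grid of values of $j/m$, use the monotonicity of $S_j$, and then refine the grid. It follows that $\mathbb E_m\max_{j\le m}|S_j-j/m|\to0$.

Now $\|Y^{(m)}-X\|_\infty\le\alpha(\max_{j\le m}|S_j-j/m|+1/m)$. By (2), the CDF $F_m$ of $\Phi(Y^{(m)})$ under $\mathbb P_m$ converges uniformly to $F$.

The strong law gives $\hat m\to\infty$ almost surely. Finally, apply DKW given $N_m$ and take a union bound over $m\le N$. For each $t>0$,
$$\mathbb P\big(\hat m\text{ exists and }\|\tilde F_{\hat m}-F_{\hat m}\|_\infty>t\big)\le2Ne^{-2t^2\sqrt N}.$$
The Borel–Cantelli lemma completes the proof. $\square$

## 6 Conclusions

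For a field that is fixed during each trial and independent of the sampling, a location-unaware sensor can learn the distribution of any Lipschitz whole-path statistic with bounded density. In the range of Theorem 2, the worst-case cost of monitoring a measure $\nu$ is given, up to constants, by the spectral sum $\Gamma_n(\nu)$.

Two questions remain open here. For uniform statistics, our lower and upper factors are $\log\log n$ and $(\log\log n)^{3/2}$, and they do not match. We also have not determined the sharp rate when $N$ grows faster than every power of $n$.

## Appendix A: Proof of Lemma 1

We use the inequality of Sakhanenko [1985]. Independent centered variables $\xi_j$ can be coupled with independent centered Gaussians $\xi_j'$ of the same variances so that, with an absolute constant $C$,
$$\mathbb E\max_{k\le m}\Big|\sum_{j\le k}(\xi_j-\xi_j')\Big|^3\le C\sum_{j\le m}\mathbb E|\xi_j|^3.$$
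Apply this to $\xi_j=n\theta_j-1$ with $m=2n$. It gives a Brownian motion $W$ such that, with $\psi(t)=t+\varepsilon W(t)$,
$$E_0:=\max_{0\le j\le2n}|S_j-\psi(j/n)|\quad\text{satisfies}\quad\|E_0\|_{L^3}\le Cn^{-2/3}.$$
Let $Q$ be one plus the $\frac13$-Hölder seminorm of $W$ on $[0,2]$, and put $E_1=E_0+1/n+\varepsilon Qn^{-1/3}$. Then $\|E_1\|_{L^3}\le Cn^{-2/3}$. Also $|S_j-\psi(t)|\le E_1$ whenever $j\le2n$, $t\in[0,2]$ and $|t-j/n|\le1/n$.

Suppose that $M<2n$. Since $S_M\le1<S_{M+1}$, we have $|\psi(T)-1|\le E_1$, and so $|T-1|\le E_1+2\varepsilon Q$. For $u\in[0,1]$,
$$\psi(uT)-u-\varepsilon B(u)=u(\psi(T)-1)+\varepsilon\big(W(uT)-W(u)\big)-\varepsilon u\big(W(T)-W(1)\big).$$
Similarly,
$$T-1+\varepsilon W(1)=\psi(T)-1-\varepsilon\big(W(T)-W(1)\big).$$
The value $Y(u)$ is a convex combination of values $X(S_j)$ with $|j/n-uT|\le1/n$. Both pathwise bounds of the lemma therefore hold with
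$$D_0=2E_1+2\varepsilon Q(E_1+2\varepsilon Q)^{1/3}.$$
Hölder's inequality gives $\|D_0\|_{L^3}\le Cn^{-2/3}$.

If $M\ge2n$, both bounds hold with $1+\varepsilon Q$. By Cauchy–Schwarz and (1), $\mathbb E(n\theta)^2\le\lambda$, so $\mathbb Ee^{-tn\theta}\le e^{-t+\lambda t^2/2}$ for $t\ge0$. Chernoff's bound with $t=1/(2\lambda)$ gives $\mathbb P(M\ge2n)\le e^{-n/(4\lambda)}$. Take $D=D_0+(1+\varepsilon Q)1\{M\ge2n\}$. $\square$

## Appendix B: Proof of Lemma 2

Put $p_m=b_m/b_*$, and call $\sum_{m\in\mathcal J}p_m$ the weight of a set $\mathcal J$ of coordinates. We first construct laws $\mu_0,\mu_1$ on $\{0,1\}^d$ with two properties:

(i) their marginals agree on every set of weight less than $1/128$;

(ii) any two strings, one from each support, differ on a set of weight at least $1/128$.

*Sharing a bit.* Consider an upward-closed family of nonempty subsets of $\{1,\ldots,q\}$, whose members are called qualified. A bit can be shared among $q$ parties, with $2^{j-1}$ bits for party $j$, so that qualified sets determine it and the shares of any other set have a law not depending on it [Komargodski et al., 2016].

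We recall the induction. Share the bit among parties $2,\ldots,q$ according to the qualified sets not containing $1$. If $\{1\}$ is qualified, give the bit to party $1$. Otherwise give party $1$ a uniform bit, and independently share the XOR of the two bits among the others, according to the sets that become qualified when $1$ is added. Share lengths at most double at each step, and shorter shares are padded.

*Encoding a share.* For every $k\ge1$ there are matrices $\mathsf G\in\mathbb F_2^{16k\times8k}$ and $\mathsf G'\in\mathbb F_2^{16k\times k}$ such that any $k$ rows of $\mathsf G$ are linearly independent, and $\mathsf Gu+\mathsf G'y$ has more than $k$ ones whenever $y\ne0$. Indeed, at most $(16e)^k<44^k$ strings have at most $k$ ones. Uniformly random matrices thus fail with probability at most
$$44^k2^{-8k}+44^k2^{9k-16k}<1.$$
Encode $y\in\mathbb F_2^k$ as $\mathsf Gu+\mathsf G'y$ with $u$ uniform. Any $k$ coordinates are then uniform, and encodings of different messages differ in more than $k$ places.

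*Combining the two.* If $p_1\ge1/32$, let $\mu_i$ be the point mass at $(i,0,\ldots,0)$. Otherwise cut the coordinates into consecutive blocks of sizes $16k_j$, where $k_j=2^{j-1}$. Complete the last block with coordinates of weight zero, which are discarded at the end.

Let $t_j$ be $k_j$ times the smallest weight in block $j$. The first block has weight less than $1/2$, and block $j+1$ has weight at most $32t_j$. Hence $t:=\sum t_j\ge1/64$. Call a set of blocks qualified if its $t_j$ sum to at least $t/2$. To draw from $\mu_i$, share the bit $i$ among the blocks and encode each share independently.

Let $\mathcal J$ have weight less than $1/128$. The blocks in which it has more than $k_j$ coordinates form an unqualified set. Its coordinates in the other blocks are uniform, even given all shares. This proves (i).

For strings from the two supports, the blocks carrying equal shares form an unqualified set. Every other block contributes at least $t_j$ to the weight of the difference, for a total of at least $t/2$. This proves (ii).

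*From bits to real coordinates.* Put $r_m=1+\lfloor\Lambda p_m\rfloor$. To draw from $\pi_i$, first draw $x\sim\mu_i$. Then, independently for each $m$, let $\sqrt{r_m}\,z_m$ be a $\mathrm{Binomial}(r_m,\frac12)$ variable conditioned to have parity $x_m$. We have $|z|^2\le\sum r_m\le2\Lambda$.

Fix $m$ and write $r=r_m$. The difference of the two conditional laws of $z_m$ is $2^{1-r}(\delta_0-\delta_{1/\sqrt r})^{*r}$. The norm formula for Hermite polynomials gives $\|\varphi^{(r)}\|_1\le\sqrt{r!}$. So the two conditional laws of $z_m+G_m$ are within
$$2^{-r}r^{-r/2}\sqrt{r!}\le2^{-r}$$
in TV. They can therefore be written as mixtures with a common component of mass $1-2^{-r}$.

Consequently, $z+G$ can be generated by reading $x$ only on an independent random set $\mathcal J$, which contains each $m$ independently with probability $2^{-r_m}$. By (i), the TV distance in (a) is at most the probability that $\mathcal J$ has weight at least $1/128$. Since $r_m\ge\Lambda p_m$, a union bound over sets bounds this by $2^d2^{-\Lambda/128}\le2^{-\Lambda/256}$.

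For (b), note that $x_m\ne x_m'$ implies $(z_m-z_m')^2\ge1/r_m$. The coordinates with $\Lambda p_m<1$ have total weight at most $d/\Lambda\le1/256$. By (ii), the remaining differing coordinates have weight at least $1/256$. For each of them $r_m\le2\Lambda p_m$, so $b_m^2/r_m\ge b_*^2p_m/(2\Lambda)$. Summing proves (b). $\square$

## Appendix C: Proof of Lemma 3

Put
$$\ell=\lceil n^{1/4}\rceil,\qquad\delta=\frac1{8\ell},\qquad J=\Big\lfloor\frac{n\delta}\lambda\Big\rfloor-1,\qquad\varepsilon_0^2=\frac{\ell J\sigma^2}{2n^2}.$$
Then $J\asymp n^{3/4}$ and $\varepsilon_0\asymp n^{-1/2}$.

*The fields.* Partition $[0,1]$ into $\ell$ equal cells, and each cell into two halves. In each cell, call one half carrying at least half of its $\nu$-mass *heavy*. Let $c_j$ be the midpoint of the other half of cell $j$. Obtain $\nu'$ by restricting $\nu$ to the heavy halves and rescaling within each cell to preserve that cell's mass. Then $\nu'\le2\nu$.

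Define the intervals
$$I_0=[0,c_1-\delta],\qquad I_j=[c_j+\delta,c_{j+1}-\delta]\quad(0<j<\ell),\qquad I_\ell=[c_\ell+\delta,1].$$
For $\|h\|_H\le\log n$, put $\tau_j=\varepsilon_0h(j/\ell)$. Then $\tau_0=\tau_\ell=0$, and $|\tau_j|\le\delta/4$ for large $n$. Let $f_h$ be the continuous function with $f_h(0)=0$ that has slope $\alpha$ on each $I_j+\tau_j$ and is flat elsewhere.

Each heavy half lies in some $I_j$, where $j/\ell$ is an endpoint of its cell. Define $\bar h=h(j/\ell)$ on that whole cell. Then $\|\bar h-h\|_\infty\le\|h\|_H/\sqrt\ell$, and $\bar h$ has the same distribution under $\nu$ and $\nu'$. Every point $s$ of the heavy half is at distance at least $\delta$ from the flat parts of $f_0$. Hence $f_h(s)=f_0(s)-\alpha\tau_j$, which proves (a).

*The record.* For $1\le j\le\ell$, consider the first sample beyond $I_{j-1}+\tau_{j-1}$. Call the next $J$ gaps *run $j$*, and let $\Sigma_j$ be their sum. Since $(J+1)\lambda/n\le\delta$, the run stays within one flat part, whose height does not depend on $h$. Runs begin at stopping times, so their gaps may be drawn from an i.i.d. supply independent of the supply used for all other gaps.

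After run $j$, and until the next run, describe the sensor's position $S$ by $y=S-\tau_j$. Before the first run, use $j=0$. The reading is the value of $f_0$ at the point of $I_j$ nearest to $y$. When $y$ passes the right end of $I_j$, the next run begins or, if $j=\ell$, the trial ends. Across run $j$, the coordinate $y$ increases by
$$\Sigma_j-(\tau_j-\tau_{j-1}).\tag{13}$$
Thus the record is a function of the $\ell$ variables (13) and the other gaps, and this function does not depend on $h$.

*A Gaussian component.* We use the local Edgeworth expansion [Bhattacharya and Ranga Rao, 1976, Theorem 19.2]. For a fixed law with bounded density and bounded support, and any integer $q\ge1$, the density of the standardized sum of $J$ terms is within $\mathcal O(J^{-q})$ in $L^1$ of $\mathcal D_J\varphi$. Here
$$\mathcal D_J=1+\sum_{i=1}^{2q}J^{-i/2}P_i(d/dy),$$
and the $P_i$ are fixed polynomials without constant term.

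Let $\varphi_{1/2}$ be the $N(0,\frac12)$ density, so that $\mathcal D_J\varphi=\varphi_{1/2}*\mathcal D_J\varphi_{1/2}$. The second factor integrates to $1$. It equals $\varphi_{1/2}$ times a polynomial of fixed degree, whose coefficients differ from those of the constant $1$ by $\mathcal O(J^{-1/2})$. It is therefore nonnegative on $|y|\le J^c$ for some $c>0$, and its negative part has mass $\mathcal O(J^{-q})$. Replace it by its normalized positive part.

It follows that, up to TV error $\mathcal O(J^{-q})$, $\Sigma_j$ is the sum of a variable $\Sigma_j'$ and an independent centered Gaussian of variance $J\sigma^2/(2n^2)=\varepsilon_0^2/\ell$. Choose $q$ so that the total error over the $\ell$ runs is at most $n^{-A-1}$. The variables (13) may then be replaced by
$$\Sigma_j'-\varepsilon_0\Big[(h+W)\big(\tfrac j\ell\big)-(h+W)\big(\tfrac{j-1}\ell\big)\Big],$$
where $W$ is an independent Brownian motion. So the record can be simulated from $h+W$.

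Finally, write $W=\sum_{m\le d}G_mg_m+W^\perp$, where the $G_m=\int_0^1g_m'\,dW$ are i.i.d. standard normal and independent of $W^\perp$. For $h=\sum z_mg_m$,
$$h+W=\sum_{m\le d}(z_m+G_m)g_m+W^\perp.$$
This can be simulated from $z+G$, which proves (b). $\square$
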